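\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Mitigating Byzantine Attacks in Distributed Training\\ with a Constant Number of Random Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed training can be protected from Byzantine workers by giving each gradient task (file) to $r$ machines. When the files are indexed by all $r$-subsets of the workers and $q$ workers are omniscient adversaries, Konstantinidis, Vaswani and Ramamoorthy bound the number of corrupted files by $\frac12\binom{2q}{r}$. This is at least $2^{r-1}$ times the number $\binom qr$ of files held by adversaries alone.

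We improve this bound by changing only the algorithm of the parameter server, which recomputes $n$ randomly selected files after the workers have replied. For every $n<q$, the optimal worst-case expected number of corrupted files lies between $\frac1{n+2}\binom{q+u}{r}$ and $\binom{q+u}{r}+n\binom qr$, where $u=\lfloor q/(n+1)\rfloor$. Thus one check replaces $2q$ by $3q/2$. For fixed $r$ and $1\le n\le (q-4)/(4r)$, the optimum is $(1+\Theta(1/n))\binom qr$. Our algorithms run in polynomial time, and the number of checks they need for a given gain depends on neither the cluster size nor $q$. For fixed $r$, a deterministic server needs $\Omega(q)$ checks to gain any constant factor.
\end{abstract}

\section{Introduction and Background}

In synchronous distributed training, a \emph{parameter server} (PS) holds the data and the model, and a cluster of workers computes gradients for it. Some of the workers may be \emph{Byzantine}, meaning that they can reply with any vector. One defense is to cut each batch into \emph{files} and send every file to $r$ workers. A majority vote recovers all files from $q$ adversaries when $r\ge 2q+1$. The redundancy that one can afford is usually much smaller, so the goal becomes to lose as few files as possible.

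Konstantinidis, Vaswani and Ramamoorthy \cite{kvr} study this question for the \emph{Aspis} assignment, which has one file for each $r$-subset of the workers. Their main theorem \cite[Theorem~1]{kvr} puts the worst-case number of corrupted files at
\begin{equation}\label{eq:old}
\frac12\binom{2q}{r}.
\end{equation}
Only $\binom qr$ files have no honest copy. The other files counted in \eqref{eq:old} are lost because the adversaries contradict $q$ honest workers, and the PS cannot tell which side is right.

Since the PS has the data, it can settle a dispute by computing a gradient itself. We call this a \emph{check}. A check proves at most $r$ workers to be liars, so exposing all the adversaries directly takes at least $q/r$ checks. We show that a constant number of random checks removes almost all of the avoidable loss, and we determine how the loss depends on their number.

\section{Related Work and Summary of Contributions}

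\subsection{Related Work}

One group of defenses relies on \emph{redundancy} alone. \emph{DRACO} \cite{draco} achieves exact recovery with $r\ge2q+1$. \emph{DETOX} \cite{detox} uses less redundancy against randomly placed adversaries, and \emph{ByzShield} \cite{byzshield} uses expander graphs against worst-case ones. \emph{Aspis} \cite{aspis,kvr} adds pairwise consistency tests and obtains \eqref{eq:old}. We take from it the assignment, the attack model and the graph of pairwise tests. Matching-based filters and lower bounds for all decision rules appear in the crowdsourcing work of Jagabathula et al.\ \cite{jsv}.

A second group uses \emph{local computations} at the PS and is the closest to this paper. Hofmeister et al.\ \cite{hmyb} showed that for $r>q$ and fractional repetition assignments, exact recovery takes $\lfloor q/(r-q)\rfloor$ checks. General assignments were treated by Jain et al.\ \cite{jain}, Rajesh et al.\ \cite{rkp} and W\"ullner et al.\ \cite{whm}. These schemes eliminate the workers who are caught lying. For $r\le q$, the same elimination idea leaves at most $\binom qr$ corrupted files after $q$ checks. To our knowledge, no trade-off between checks and corrupted files was known in this range. Our lower bounds build on the symmetrization attacks of \cite{kvr,hmyb}.

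A third group uses \emph{random audits}. The schemes of \cite{gv,btard} audit workers over many iterations in order to ban a fixed set of adversaries. Here the adversaries may change at every iteration. In \emph{semi-verified learning} \cite{svc,mv}, a number of trusted evaluations independent of the problem size is enough to use a largely adversarial crowd. Our results are in the same spirit, although the model and the error measure differ.

\subsection{Contributions}

Let $c_n$ be the smallest worst-case expected number of corrupted files with $n$ checks. The assignment, the work and messages of the workers, and the adversary are those of \cite{kvr}.
\begin{itemize}
\item For every $n<q$ we prove
\begin{equation}\label{eq:main}
\frac1{n+2}\binom{q+\lfloor q/(n+1)\rfloor}{r}\;\le\; c_n\;\le\;\binom{q+\lfloor q/(n+1)\rfloor}{r}+n\binom qr .
\end{equation}
This determines $c_n$ up to a factor depending only on $n$ (Theorem~\ref{thm:few}). A single check improves \eqref{eq:old} by a factor exponential in $r$.
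\item For fixed $r$, including the common choice $r=3$, we show that $c_n=(1+\Theta(1/n))\binom qr$ for $1\le n\le(q-4)/(4r)$ (Theorem~\ref{thm:many}). In particular, $O(\delta^{-1}r\log r)$ checks come within a factor $1+\delta$ of the guarantee that elimination gives with $q$ checks.
\item Our guarantees use checks and hold in expectation, and we show that both features are needed. Without checks, \eqref{eq:old} is optimal (Proposition~\ref{prop:zero}). For fixed $r$ it remains asymptotically optimal with $o(q)$ deterministic checks. We also extend the lower bound to every other assignment (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Distributed Training Formulation}

We consider one iteration of training with a set $\calU$ of $K$ workers. Throughout, $3\le r\le K$ and $1\le q<K/2$. The redundancy $r$ may be even or odd.

\textbf{Task assignment}: There are $f=\binom Kr$ files. We identify each with the $r$-set $F\subseteq\calU$ of workers that hold it. Its true gradient is $\bfg_F\in\mathbb{R}^d$. As in Setting-I of \cite{kvr}, these vectors are arbitrary.

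\textbf{Training}: Each member of $F$ reports a vector for $F$. Having received all the reports, the PS adaptively checks at most $n$ files, and a check of $F$ reveals $\bfg_F$. The PS then outputs a vector $\bfm_F$ for every file and passes these vectors to its aggregation rule.

\textbf{Metrics}: A file is \emph{corrupted} if $\bfm_F\ne\bfg_F$, so nothing is gained by discarding files. The \emph{distortion} of an algorithm is the supremum, over all gradients and attacks, of the expected number of corrupted files. The expectation is over the coins of the PS. Let $c_n$ be the infimum of the distortion over algorithms that never make more than $n$ checks. We write
\[
B=\binom qr,\qquad T_k=\binom{q+\lfloor q/k\rfloor}{r},
\]
with $\binom ab=0$ for $b>a$ or $b<0$.

\section{Adversarial Attack Model}

We use ATT-2, the strongest model in \cite{kvr}. The attacker knows the assignment, all gradients and the algorithm of the PS. It selects a set $A$ of at most $q$ adversaries and chooses their reports freely. The other workers are \emph{honest} and report true gradients. The PS tosses its coins after the reports arrive, so it keeps no secrets. It also stores no information about the workers between iterations, so $A$ may change at every iteration.

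\section{Defense Strategies}

The PS forms the \emph{disagreement graph} on $\calU$. Two workers are adjacent if their reports differ on some common file. For each edge we fix one such file and call it the \emph{witness} of the edge. Every neighbor of an honest worker is an adversary. For nonempty $P\subseteq\calU$, let $\Gamma(P)$ be the set of workers adjacent to all members of $P$. Then
\begin{equation}\label{eq:key}
P\not\subseteq A\quad\Longrightarrow\quad\Gamma(P)\subseteq A.
\end{equation}
Apart from the checks, the algorithms below take time polynomial in the size of the reports. All proofs are in the Appendix.

\subsection{Defense with Few Checks}

The first algorithm learns from the workers who \emph{pass} a check. If many more than $B$ files are in doubt, then a random one of them probably has an honest member. In that case \eqref{eq:key} exposes every common neighbor of the workers who passed, and there may be far more than $r$ of these.

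The PS maintains a set $C$ of presumed adversaries. The \emph{camps} of a file $F$ are the classes obtained by partitioning $F\setminus C$ according to the vector reported for $F$.

\begin{algo}\label{alg:few}
Let $u=\lfloor q/(n+1)\rfloor$ and $C=\emptyset$, and declare all files open. Carry out the following pass for $t=0,1,\dots,n$.
\begin{enumerate}
\item For every open file $F$ that has a camp $P$ with $|\Gamma(P)\setminus C|\le u$, set $\bfm_F$ to the vector reported by one such camp and close $F$.
\item If $t=n$ or no file is open, give the open files arbitrary values and stop.
\item Check a uniformly random open file. If one of its camps $P$ reported the true gradient, replace $C$ by $C\cup\Gamma(P)$.
\end{enumerate}
\end{algo}

\begin{example}
Suppose that $q$ adversaries fix a set $D$ of $q$ honest workers. They report a common false vector on each file inside $A\cup D$ and are truthful elsewhere. Let $n=1$. After the first execution of step 1, the open files are those inside $A\cup D$. With probability at least $1-2^{-r}$ the checked file meets $D$. Then $C=A$, and every file with an honest member is recovered.
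\end{example}

\begin{theorem}\label{thm:few}
For every $n\ge0$, Algorithm~\ref{alg:few} makes at most $n$ checks and has distortion at most $T_{n+1}+nB$. Conversely, for all integers $0\le n<k\le q$,
\begin{equation}\label{eq:lower}
c_n\ \ge\ \frac{(k-n)(T_k-B)+B}{k+1}.
\end{equation}
In particular, $k=n+1$ gives \eqref{eq:main}.
\end{theorem}

\begin{remark}
At $n=0$, the lower bound in \eqref{eq:main} equals \eqref{eq:old}. For $n<q$, \eqref{eq:main} also shows that $c_n=0$ exactly when $r>q$ and $n\ge\lfloor q/(r-q)\rfloor$. This is the exact-recovery threshold of \cite{hmyb,rkp}. These two earlier results thus sit at the ends of one trade-off.
\end{remark}

\subsection{Defense with More Checks}

The term $nB$ in Theorem~\ref{thm:few} pays for checks that land on files inside $A$. It is significant when $r$ is small. To avoid it, the PS \emph{ranks} the workers and takes $\bfm_F$ from the highest-ranked member of $F$. We first record what a ranking achieves with no checks.

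\begin{proposition}\label{prop:zero}
Let $\{x_1,y_1\},\dots,\{x_m,y_m\}$ be a maximal matching of the disagreement graph. According to one fair coin, rank its vertices in increasing order as either $x_1,y_1,\dots,x_m,y_m$ or $y_1,x_1,\dots,y_m,x_m$. Rank all unmatched workers above them. This rule has distortion at most $\frac12\binom{2q}{r}$, and $c_0=\frac12\binom{2q}{r}$.
\end{proposition}

\begin{remark}
This value is due to \cite{kvr}. We give a separate proof because the count there concerns the majority-vote branch of the protocol. The other branch trusts a unique maximum clique of agreeing workers, and it can lose more. Take $r=3$, $q=4$ and a set $D$ of three honest workers, and let the adversaries lie in unison on exactly the files inside $A\cup D$. Then $\calU\setminus D$ is the unique maximum clique, and $34$ files receive false values, whereas \eqref{eq:old} equals $28$.
\end{remark}

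The next algorithm ranks the workers one at a time. A \emph{referee} sends its neighbors to the bottom of the ranking, and each of them has a small chance to challenge it. An honest challenger always wins and takes over.

\begin{algo}\label{alg:many}
The parameter is an integer $s\ge1$. Initially all workers are \emph{live} and there is no referee. A worker stops being live when it is ranked. The referee need not be live. While some worker is live, repeat the following.
\begin{enumerate}
\item If some live worker has fewer than $s$ live neighbors, \emph{promote} one such worker by giving it the highest unused rank.
\item Otherwise:
\begin{enumerate}
\item If there is no referee or the referee has no live neighbor, make any live worker the referee.
\item Choose a live neighbor $y$ of the referee $x$, and \emph{demote} $y$ by giving it the lowest unused rank.
\item With probability $1/s$, using a fresh coin, check the witness of $\{x,y\}$. If this check shows that the report of $x$ is false, make $y$ the referee.
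\end{enumerate}
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:many}
The following statements hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:many} makes at most $2q/s$ checks in expectation. If $q\ge r$ and $\theta:=rs/(q-r+1)<1$, its distortion is at most $\frac{(er)^\theta}{1-\theta}\binom qr$.
\item[(b)] If $n\ge6r(3+\ln r)$, then
\[
c_n\le\Big(1+\frac{11r(3+\ln r)}{n}\Big)\binom qr.
\]
\item[(c)] If $q\ge4(rn+1)$, then
\[
c_n\ge\Big(1+\frac1{64(n+1)}\Big)\binom qr.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $q\ge r$. By (b), $O(r\log r)$ checks give distortion at most $2B$. This is optimal up to the logarithm, because $c_n\le2B$ forces $k:=2n+1\ge r/8$. The claim is clear if $k>q$. Otherwise \eqref{eq:lower} gives $T_k\le5B$, while $T_k/B\ge(1+\lfloor q/k\rfloor/q)^r\ge1+r/(2k)$.
\end{remark}

\subsection{Deterministic Checks and Other Assignments}

\begin{theorem}\label{thm:limits}
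The following statements hold.
\begin{enumerate}
\item[(a)] If $rn\le q$, every deterministic algorithm with at most $n$ checks has distortion at least $\frac12\big(\binom{2q-rn}{r}-n\big)$.
\item[(b)] Consider any assignment of any number $f$ of files, each held by $r$ workers. For every randomized algorithm with at most $n$ checks, the distortion divided by $f$ is at least
\[
\frac{2}{(n+2)^2}\cdot\frac{T_{n+1}}{\binom Kr}-\frac1f.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that, apart from the term $1/f$, changing the assignment can improve the fraction of corrupted files in Theorem~\ref{thm:few} only by a factor depending on $n$. Part (a) shows that our upper bounds cannot hold for every outcome of the coins. A simple final step does ensure that no outcome is worse than twice \eqref{eq:old}; see Remark~\ref{rem:sure}.

\section{Distortion Fraction Evaluation}

Our algorithms use the same $f$ files as Aspis, so the ratio of the two distortion fractions is the ratio of the file counts. Let $2q\ge r$. For integers $0\le x\le2q$ we have $\binom xr\le(x/(2q))^r\binom{2q}r$. Theorem~\ref{thm:few} therefore gives
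\begin{equation}\label{eq:ratio}
\frac{c_n}{\frac12\binom{2q}{r}}\ \le\ 2\Big(\frac{n+2}{2n+2}\Big)^r+n2^{1-r}.
\end{equation}
Table~\ref{tab:ratio} lists values of this bound, rounded up. They do not depend on $K$ or $q$.

\begin{table}[ht]
\centering
\caption{Upper bound \eqref{eq:ratio} on the distortion relative to \cite[Theorem 1]{kvr}.}
\label{tab:ratio}
\begin{tabular}{cccc}
\hline
 & $n=1$ & $n=2$ & $n=3$\\
\hline
$r=5$ & 0.54 & 0.39 & 0.38\\
$r=7$ & 0.29 & 0.15 & 0.13\\
$r=9$ & 0.16 & 0.06 & 0.05\\
\hline
\end{tabular}
\end{table}

For $r=3$, \eqref{eq:ratio} gives no gain and we use Algorithm~\ref{alg:many}. Let $q$ be a multiple of $10$ and take $s=q/10$. The PS makes at most $20$ checks on average, and by \eqref{eq:three} below its distortion is less than $0.33q^3$. In comparison, \eqref{eq:old} grows as $\frac23q^3$ and $B$ grows as $\frac16q^3$.

\section{Conclusions and Future Work}

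With $n$ random checks, the quantity $2q$ in the Aspis bound becomes $q+\lfloor q/(n+1)\rfloor$, and this is optimal up to a factor depending only on $n$. For fixed redundancy, the relative excess over $\binom qr$ decays as $1/n$, which is also optimal.

Two gaps remain when $n$ and $r$ grow together. The two sides of \eqref{eq:main} differ by a factor of at most $(n+1)(n+2)$, and the excess terms in Theorem~\ref{thm:many} differ by a factor $O(r\log r)$. It is also open whether assignments with far fewer files admit the same upper bounds. We have not measured the effect on training accuracy.

\section{Appendix}

In every lower bound we fix the reports and describe several \emph{scenarios}. Each scenario consists of a set $A$ and gradients that agree with all reports from outside $A$. Scalars stand for multiples of a fixed unit vector. For randomized algorithms we fix the coins and bound the average number of corrupted files over the scenarios. Taking the expectation over the coins then bounds the distortion; this is the easy direction of Yao's principle. We also use the following fact.

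\begin{lemma}\label{lem:guess}
Suppose that the answer to a check of $F$ has a continuous distribution and is independent of the reports and of the answers for all other files. Then, almost surely, either $F$ is checked or $\bfm_F$ differs from that answer.
\end{lemma}

\begin{proof}
Fix the coins and the other answers. These determine whether $F$ is checked and, if it is not, they determine $\bfm_F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}

We count files through common neighborhoods, as in the K\H{o}v\'ari--S\'os--Tur\'an argument \cite{kst}. The next lemma does this for all passes at once.

\begin{lemma}\label{lem:count}
Let $u\ge0$ be an integer and let $C_0\subseteq\dots\subseteq C_\tau\subseteq A$. Call $(t,P)$, with $0\le t\le\tau$, a \emph{certificate} for a file $F$ if
\[
\emptyset\ne P\subseteq(F\cap A)\setminus C_t,\qquad F\subseteq P\cup C_t\cup\Gamma(P),\qquad|\Gamma(P)\setminus C_t|\le u.
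\]
Then at most $\binom{q+u}{r}$ files lie inside $A$ or have a certificate.
\end{lemma}

\begin{proof}
For $S\subseteq A$, call $t$ \emph{admissible} if $S\setminus C_t\neq\emptyset$ and $|\Gamma(S\setminus C_t)\setminus C_t|\le u$. Let $Z(S)=\Gamma(S\setminus C_t)\setminus C_t$ for the largest admissible $t$, and let $Z(S)=\emptyset$ if there is none. Thus $|Z(S)|\le u$. We claim that each file $F$ being counted has a subset $S\subseteq A$ with $F\setminus S\subseteq Z(S)$. The number of such files is then at most $\sum_j\binom qj\binom u{r-j}=\binom{q+u}r$.

If $F\subseteq A$, take $S=F$. Otherwise choose a certificate $(t,P)$ with $t$ as large as possible, and take $S=P\cup(F\cap C_t)$. Since $S\setminus C_t=P$, the index $t$ is admissible for $S$.

Suppose that some $t'>t$ is admissible too. Then $P'=S\setminus C_{t'}=P\setminus C_{t'}$ is a nonempty subset of $P$. We have $\Gamma(P)\subseteq\Gamma(P')$ and $P\cup C_t\subseteq P'\cup C_{t'}$. So $(t',P')$ is a certificate for $F$, contrary to the choice of $t$. Hence $Z(S)=\Gamma(P)\setminus C_t$, and this set contains $F\setminus S$.
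\end{proof}

\textbf{Upper bound.} Call a check \emph{bad} if the checked file lies inside $A$. Let $\tau$ be the pass in which the first bad check occurs, or the last pass if there is none. Let $C_t$ be the set $C$ at the start of pass $t$. We claim that
\begin{equation}\label{eq:chain}
C_t\subseteq A\quad\text{and}\quad|C_t|\ge t(u+1)\qquad\text{for }t\le\tau.
\end{equation}
This holds for $t=0$. Assume it for some $t<\tau$. The file checked in pass $t$ has an honest member, which is not in $C_t$. The camp $P$ of this member reported the true gradient, and $\Gamma(P)\subseteq A$ by \eqref{eq:key}. Since the file was still open after step 1, $|\Gamma(P)\setminus C_t|\ge u+1$. This proves \eqref{eq:chain} for $t+1$.

Suppose that a file $F$ is closed with a false value in a pass $t\le\tau$, using the camp $P$. Then $P\subseteq A\setminus C_t$. Every member of $F\setminus(C_t\cup P)$ reported a different vector and so lies in $\Gamma(P)$. Hence $(t,P)$ is a certificate for $F$. By Lemma~\ref{lem:count}, at most $T_{n+1}$ files lie inside $A$ or are wrongly closed in passes $0,\dots,\tau$.

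If there is no bad check, these include all corrupted files. Indeed, either no file is left open, or $\tau=n$. In the latter case \eqref{eq:chain} and $q<(n+1)(u+1)$ give $|A\setminus C_n|\le u$. By \eqref{eq:key}, pass $n$ then closes every open file that has an honest member.

If the first bad check occurs in pass $t$, at most $N_t$ further files are corrupted, where $N_t$ is the number of files open at that check. Given everything that precedes the check in pass $t$, it is bad with probability at most $B/N_t$. Therefore
\[
\E\big[N_t\cdot\mathbf{1}\{\text{the first bad check is in pass }t\}\big]\le B.
\]
Summing over $t=0,\dots,n-1$ bounds the distortion by $T_{n+1}+nB$.

\textbf{Lower bound.} Let $v=\lfloor q/k\rfloor\ge1$. Choose a $q$-set $A_0$ and disjoint $v$-subsets $D_1,\dots,D_k$ of it. Choose also disjoint $v$-sets $X_1,\dots,X_k$ outside $A_0$, which is possible because $2q<K$. A file has \emph{type} $0$ if it lies inside $A_0$. It has type $i\ge1$ if it lies inside $A_0\cup X_i$ and meets $X_i$. No file has two types. There are $B$ files of type $0$ and $T_k-B$ files of each other type.

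On a file of type $i\ge1$, the members of $D_i$ report $1$. All other reports are $0$. There are $k+1$ scenarios.
\begin{itemize}
\item In scenario $0$, $A=A_0$. The gradients of type $0$ are independent and uniform on $(1,2)$, and all other gradients are $0$.
\item In scenario $i\ge1$, $A=(A_0\setminus D_i)\cup X_i$. The gradients of type $i$ are $1$, and all other gradients are $0$.
\end{itemize}
In scenario $0$, every report of $1$ comes from $A$, and files of type $0$ have no honest member. In scenario $i\ge1$, the honest members of a file of type $i$ lie in $D_i$, and $D_j\subseteq A$ for $j\ne i$. So all honest reports are true in every scenario.

Fix the coins and consider the run in which every check returns $0$. Let $I\subseteq\{0,\dots,k\}$ be the set of types from which this run checks no file. Then $|I|\ge k+1-n\ge2$, and the algorithm follows this run in every scenario of $I$. For $i\in I\setminus\{0\}$, a file of type $i$ has gradient $1$ in scenario $i$ and gradient $0$ in another scenario of $I$. It is corrupted in at least one of the two.

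Let $\Sigma$ be the number of corrupted files summed over all scenarios. We apply Lemma~\ref{lem:guess} to the files of type $0$ in scenario $0$. If $0\in I$, none of them is checked, so almost surely
\begin{equation}\label{eq:sigma}
\Sigma\ge(k-n)(T_k-B)+B.
\end{equation}
If $0\notin I$, we get $\Sigma\ge(k+1-n)(T_k-B)+B-n$. In this case a file of type $0$ exists, so $r\le q$ and
\[
T_k-B\ge\binom{q+1}r-\binom qr=\binom q{r-1}\ge q>n.
\]
Thus \eqref{eq:sigma} holds again. Dividing by $k+1$ proves \eqref{eq:lower}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:zero}}

Given a ranking and $a\in A$, let $D(a)$ be the set of honest neighbors of $a$ ranked below $a$. Suppose that $F$ is corrupted and that $a$ is its highest-ranked member. Then the report of $a$ is false, so
\begin{equation}\label{eq:rank}
a\in A\qquad\text{and}\qquad F\setminus A\subseteq D(a).
\end{equation}
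List the adversaries in increasing rank as $a_1,a_2,\dots$. By \eqref{eq:rank}, at most $\sum_i\binom{i-1+|D(a_i)|}{r-1}$ files are corrupted.

Consider either of the two rankings in the proposition. Every member of $D(a_i)$ is matched. If $a_i$ is matched, this follows from the ranking, and otherwise it follows from maximality. The partner of an honest worker is an adversary, and partners have consecutive ranks. Hence the members of $D(a_i)$ have distinct partners among $a_1,\dots,a_i$.

It follows that $|D(a_i)|\le i$, with equality only if $a_i$ is directly above an honest partner. In that case the same worker is the $i$th adversary in the other ranking, where it is below its partner. So $|D(a_i)|\le i-1$ in at least one of the two rankings. The distortion is therefore at most
\[
\frac12\sum_{i=1}^q\left[\binom{2i-1}{r-1}+\binom{2i-2}{r-1}\right]=\frac12\binom{2q}r.
\]
The matching lower bound is \eqref{eq:lower} with $n=0$ and $k=1$. \hfill$\blacksquare$

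\subsection{Proof of Theorem \ref{thm:many}}

\textbf{Part (a).} Suppose that an honest worker $y$ is demoted and that its coin calls for a check. The referee contradicts $y$ on the witness file, so $y$ becomes the referee. An honest referee never fails a check, and it demotes only adversaries. We obtain the following property.
\begin{quote}
$(*)$ After an honest worker $y$ triggers a check, no honest worker is demoted for as long as $y$ has a live neighbor.
\end{quote}

At its demotion, $y$ has at least $s$ live neighbors, all of them adversaries. By $(*)$, these sets of neighbors are disjoint for different honest workers that trigger checks. Honest workers thus trigger at most $q/s$ checks. Each adversary is demoted at most once and then gets a fresh coin. So the number $X$ of checks triggered by adversaries is stochastically dominated by a $\mathrm{Bin}(q,1/s)$ variable. The total number of checks is at most
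\begin{equation}\label{eq:checks}
q/s+X,
\end{equation}
and its expectation is at most $2q/s$.

Fix $a\in A$, and let $Y_a$ be the number of honest neighbors of $a$ that are demoted while $a$ is live. Each such demotion is followed by a fresh coin. By $(*)$, once one of these coins calls for a check, there are no more such demotions. Hence $\Pr(Y_a\ge j+1)\le(1-1/s)^j$ for every integer $j\ge0$.

If $a$ is demoted, then $|D(a)|=Y_a$. If $a$ is promoted, it has fewer than $s$ live neighbors at that time, so $|D(a)|\le Y_a+s-1$. Consequently, for all real $z\ge0$,
\[
\Pr\big(|D(a)|>s(1+z)\big)\le\Pr\big(Y_a\ge\lfloor sz\rfloor+2\big)\le(1-1/s)^{\lfloor sz\rfloor+1}\le e^{-z}.
\]
Let $Z$ be exponentially distributed with mean $1$. For a fixed nonempty $S\subseteq A$, the union bound shows that $M_S:=\max_{a\in S}|D(a)|$ is stochastically dominated by $s(1+\ln|S|+Z)$.

Group the corrupted files by $S=F\cap A$. By \eqref{eq:rank}, their expected number is at most
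\begin{equation}\label{eq:sets}
\sum_{S\subseteq A,\ 1\le|S|\le r}\E\binom{M_S}{r-|S|}.
\end{equation}
Each $M_S$ here is an integer, so it is stochastically dominated by $W=\lfloor s(1+\ln r+Z)\rfloor$. By Vandermonde's identity, \eqref{eq:sets} is at most
\[
\E\binom{q+W}r=B\,\E\prod_{i=0}^{r-1}\Big(1+\frac W{q-i}\Big)\le B\,\E\,e^{\theta(1+\ln r+Z)}=\frac{(er)^\theta}{1-\theta}B.
\]
This proves (a). For $r=3$, we can also insert $\E Z=1$ and $\E(1+Z)^2=5$ directly into \eqref{eq:sets}. This bounds the distortion by
\begin{equation}\label{eq:three}
\binom q3+(2+\ln2)\,s\binom q2+\frac52qs^2.
\end{equation}

\textbf{Part (b).} If $n\ge q$, use elimination as in \cite{hmyb}. While two remaining workers are adjacent, check their witness and remove one whose report is false. This takes at most $q$ checks. Ranking the removed workers lowest makes every $D(a)$ empty, so the distortion is at most $B$.

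Now let $n<q$, and put $\lambda=r(3+\ln r)/n\le1/6$. Note that $q>n\ge24r$. Run Algorithm~\ref{alg:many} with $s=\lceil4q/n\rceil\le5q/n$. If it asks for an $(n+1)$st check, abandon it and use the rule of Proposition~\ref{prop:zero} with a fresh coin.

We have $\theta\le\frac{5r}{n}\cdot\frac{24}{23}\le6r/n\le1/4$, so $1/(1-\theta)\le e^{2\theta}$. By (a) and the convexity of the exponential, the completed runs contribute at most
\[
e^{\theta(3+\ln r)}B\le e^{6\lambda}B\le\big(1+6(e-1)\lambda\big)B\le(1+10.4\lambda)B
\]
to the distortion.

Since $q/s\le n/4$, \eqref{eq:checks} shows that a run is abandoned only if $X>3n/4$. We have $\E\,3^X\le(1+2/s)^q\le e^{n/2}$. By Markov's inequality, a run is abandoned with probability at most $e^{n/2}3^{-3n/4}\le e^{-0.3n}$. Moreover, $q\ge2r$ gives $\binom{2q}r\le3^rB\le e^{0.05n}B$. The abandoned runs therefore contribute at most $\frac12e^{-n/4}B\le B/n\le\lambda B/12$. The total is at most $(1+11\lambda)B$.

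\textbf{Part (c).} Let $v=\lfloor q/(4(rn+1))\rfloor\ge1$ and $k=\lfloor q/v\rfloor+1$. Choose a set $S$ of $q+v$ workers and disjoint $v$-subsets $H_1,\dots,H_k$ of it. On files inside $S$, the members of $H_j$ report $j$. All other reports are $0$.

Draw independent variables $\xi_F$, uniform on $(0,1)$, for the files $F\subseteq S$. In scenario $i\in\{1,\dots,k\}$, let $A=S\setminus H_i$. A file inside $S$ has gradient $i$ if it meets $H_i$, and gradient $\xi_F$ otherwise. All remaining gradients are $0$. Every honest report is then true.

Fix the coins. Consider the run in which a check of $F$ returns $\xi_F$ if $F\subseteq S$, and $0$ otherwise. Let $I$ consist of the indices $i$ for which $H_i$ meets no file checked in this run. Then $|I|\ge k-rn$, and the algorithm follows this run in every scenario of $I$.

By Lemma~\ref{lem:guess}, almost surely $\bfm_F\ne\xi_F$ for each $F\subseteq S$ that this run does not check. Such a file is correct in a scenario $i\in I$ only if $\bfm_F=i$, hence in at most one scenario of $I$. By the same lemma, each scenario outside $I$ has at least $B-n$ corrupted files. The sum over all scenarios is thus at least
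\[
(|I|-1)\left[\binom{q+v}r-n\right]+(k-|I|)(B-n)\ \ge\ k(B-n)+(|I|-1)\left[\binom{q+v}r-B\right]-B.
\]
We have $\binom{q+v}r\ge(1+rv/q)B$ and $(|I|-1)v\ge q-v-rnv\ge3q/4$. So the sum is at least
\[
k(B-n)+(3r/4-1)B\ge k(B-n)+rB/4.
\]
Since $v\ge q/(8(rn+1))$, we also have $k\le8rn+9\le8r(n+1)$. Dividing by $k$ gives
\[
c_n\ge B+\frac B{32(n+1)}-n.
\]
This suffices when $n=0$. If $n\ge1$, then $3\le r\le q/2$ and $q\ge12n+4$, so $B\ge\binom q3\ge288n^3\ge64n(n+1)$. Hence $n\le B/(64(n+1))$, which proves (c). \hfill$\blacksquare$

\begin{remark}\label{rem:sure}
Call a vector reported for $F$ \emph{plausible} if the set $P$ of all members reporting it has $|\Gamma(P)|\le q$. As a final step, the PS can replace $\bfm_F$ by a plausible vector whenever $\bfm_F$ is not plausible and a plausible vector exists. By \eqref{eq:key}, the true gradient of a file with an honest member is plausible, so a correct value for such a file is never replaced. Our upper bounds already count all files inside $A$, so they remain valid. After this step, Lemma~\ref{lem:count} with $\tau=0$, $C_0=\emptyset$ and $u=q$ shows that at most $\binom{2q}r$ files are corrupted for every outcome of the coins.
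\end{remark}

\subsection{Proof of Theorem \ref{thm:limits}}

\textbf{Part (a).} Choose disjoint sets $L$ and $R$ of sizes $q-rn$ and $q$. On files inside $L\cup R$, the members of $R$ report $1$. All other reports are $0$. In the first scenario, $A=R$ and all gradients are $0$. Let $Q$ be the union of the files checked in this scenario, so that $|Q|\le rn$.

In the second scenario, $A=L\cup Q$. The unchecked files inside $L\cup R$ have gradient $1$, and all other gradients are $0$. The checked files have no honest member, and the honest members of files inside $L\cup R$ lie in $R$. So all honest reports are true. The algorithm runs identically in the two scenarios, whose gradients differ on at least $\binom{2q-rn}r-n$ files. At least half of these files are corrupted in one of the scenarios.

\textbf{Part (b).} Let $u=\lfloor q/(n+1)\rfloor$. A uniformly random $(q+u)$-set contains the workers of a given file with probability $T_{n+1}/\binom Kr$. Hence some such set $S$ contains all the workers of $M\ge fT_{n+1}/\binom Kr$ files. Divide these $M$ files into $n+2$ types, each with at least $\lfloor M/(n+2)\rfloor$ files. Since $(n+2)u\le q+u$, we can choose disjoint $u$-subsets $H_1,\dots,H_{n+2}$ of $S$.

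On files of type $i$, the members of $H_i$ report $1$. All other reports are $0$. In scenario $i$, let $A=S\setminus H_i$, and let the gradients be $1$ on type $i$ and $0$ elsewhere. All honest reports are true.

Fix the coins. The run in which all checks return $0$ avoids at least two types $i$ and $j$, so the output is the same in scenarios $i$ and $j$. Every file of these two types is corrupted in at least one of them. The average over the scenarios is therefore at least
\[
\frac2{n+2}\Big\lfloor\frac M{n+2}\Big\rfloor\ge\frac{2M}{(n+2)^2}-1.
\]
Dividing by $f$ completes the proof. \hfill$\blacksquare$

\end{document}
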